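# Probabilistic Decision Graphs vs. Junction Trees – The Role of Numerical Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic decision graph can be exponentially smaller than every junction tree for the same distribution. We ask how much of this advantage remains when the distribution is given by a Bayesian network with small tables and no zero entries. The answer depends on the number of digits in the tables. For binary variables with at most $d\ge 3$ parents and $b$-bit fractions as entries, the gap is polynomial, and for fixed $d$ the optimal exponent is $2^{\Theta(b)}$. The upper bound holds for every individual network. It still holds when the decision graph need only approximate the distribution, or is replaced by a junction tree with hidden variables. Without a bound on the precision, the gap is polynomial for two parents, but not for three: there are strictly positive binary networks with decision graphs of size $O(n)$ whose distributions need junction trees of size $n^{\Omega(\log n/\log\log n)}$.

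## 1 Introduction

The cost of the junction tree algorithm is determined by the graph of a Bayesian network and the ranges of its variables. Much work has gone into doing better by also using regularities in the tables, such as context-specific independence (Boutilier, Friedman, Goldszmidt & Koller 1996). Probabilistic decision graphs (PDGs), which originate in verification (Bozga & Maler 1999), capture such regularities in one data structure. Jaeger (2004) showed that inference in a PDG takes linear time, that every junction tree can be turned into a PDG of linear size, and that a PDG can be exponentially smaller than any junction tree.

His example for the last statement is a parity distribution. It has zeros, and its Bayesian network is itself exponentially large. This suggests a question that does not seem to have been considered. Suppose that a network has bounded ranges, a bounded number of parents per variable, and only positive entries. Can any choice of the tables make a PDG superpolynomially smaller than a junction tree?

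We show that this is impossible if the entries have bounded precision, however much context-specific independence the tables contain (section 3). It is also impossible, at any precision, with at most two parents (section 4). With three parents it is possible. The construction uses exact cancellations between slowly varying table entries, and it shows that the exponent in section 3 must grow exponentially with the number of digits (section 5).

## 2 Definitions

Let $\boldsymbol X=\{X_1,\dots,X_n\}$ be variables with finite ranges, each of size at least two. For $\boldsymbol Y\subseteq\boldsymbol X$, let $W[\boldsymbol Y]$ be the set of instantiations of $\boldsymbol Y$, and $\boldsymbol x[\boldsymbol Y]$ the restriction of an instantiation $\boldsymbol x$ to $\boldsymbol Y$.

**Definition 2.1** A *PDG* $G$ over a rooted forest $F$ on $\boldsymbol X$ has a set $V_i$ of nodes for each $X_i$, with $|V_i|=1$ if $X_i$ is a root. Each $\nu\in V_i$ carries a distribution $p^\nu$ for $X_i$. For each value of $X_i$ and each child $X_j$ of $X_i$ in $F$, it has one successor in $V_j$. Starting at the roots, an instantiation $\boldsymbol x$ thus reaches one node $\nu_i(\boldsymbol x)$ in each $V_i$, and
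$$P_G(\boldsymbol x):=\prod_i p^{\nu_i(\boldsymbol x)}(\boldsymbol x[X_i]).$$
The size of $G$ is $|G|:=\sum_i|V_i|\,|W[X_i]|$. The least size of a PDG for $P$, over all forests, is $\mathrm{pdg}(P)$.

A *junction tree* for $P$ is a tree of cliques $C\subseteq\boldsymbol X$ with the running intersection property, together with nonnegative clique tables whose product is $P$. Its size is $\sum_C|W[C]|$, and the least such size is $\mathrm{jt}(P)$. A junction tree *with hidden variables* represents a distribution on a larger set of variables, with marginal $P$ on $\boldsymbol X$.

The variables of a Bayesian network $\mathcal B$ are numbered in topological order. We always assume that every table really depends on each of its parents; other edges are deleted. The least size of a junction tree obtained by triangulating the moral graph is $\mathrm{jt}(\mathcal B)$. For the distribution $P$ of $\mathcal B$ we have $\mathrm{jt}(P)\le\mathrm{jt}(\mathcal B)$, and $\mathrm{pdg}(P)=O(\mathrm{jt}(P))$ by (Jaeger 2004, Theorem 5.1). The network is *positive* if all entries are positive. It has *precision* $q$ if all entries are fractions with denominator at most $q$.

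For positive $P$, the *interaction graph* $\Gamma(P)$ joins two variables $A,B$ if some mixed difference
$$\ln P(a,b,\boldsymbol z)-\ln P(a',b,\boldsymbol z)-\ln P(a,b',\boldsymbol z)+\ln P(a',b',\boldsymbol z)\tag{1}$$
is nonzero, where $\boldsymbol z$ instantiates all other variables. It is a subgraph of the moral graph. Every junction tree for $P$ is a tree decomposition of $\Gamma(P)$. Conversely, by the Hammersley–Clifford theorem (Lauritzen 1996), $P$ factorizes over every tree decomposition of $\Gamma(P)$. With treewidth $w$ and ranges of size at most $k$, this gives size at most $nk^{w+1}$.

The following example shows why the question concerns positive networks with bounded ranges.

**Example 2.2** Let $A_1,\dots,A_m$ be independent uniform signs, and number the pairs $\{i,j\}$ by $c=1,2,\dots$. Let $T_0=0$. Let $T_c$ equal $1$ if $T_{c-1}=1$, and be a fair bit otherwise. For the $c$th pair, let the sign $Y_c$ equal $A_iA_j$ with probability $3/4$ if $(T_{c-1},T_c)=(0,1)$, and be uniform otherwise.

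A PDG that reads the $T_c$ first has to remember one pair and one sign, so it has size $O(m^4)$. Any two of the $A_i$ are dependent given all other variables, and so share a clique in every junction tree. Hence one clique contains all the $A_i$. Merging the $T_c$ into one variable with a large range gives a positive network with the same exponential gap.

A *cut* is a partition $(S,T)$ of $\boldsymbol X$. The *matrix* of a distribution at the cut lists its values, with rows indexed by $W[S]$ and columns by $W[T]$. A *branch tree* is a tree of maximum degree three whose leaves are the variables. Each of its edges defines a cut.

**Definition 2.3** The *tree rank* of a distribution is the least $r$ for which some branch tree has only cuts whose matrices have rank at most $r$.

**Proposition 2.4** *(A)* For every PDG $G$ there is a branch tree such that, at each cut, the matrix of $P_G$ has at most $|G|$ nonzero rows up to scaling, or at most $|G|$ nonzero columns up to scaling. In particular, $P_G$ has tree rank at most $|G|$.

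*(B)* A distribution that has a junction tree of size $s$ with hidden variables has tree rank at most $s$.

**Proof:** (A) Build a binary tree for each $X_i$ by first joining the trees of its children in $F$, and then adding the leaf $X_i$. Finally join the trees of the roots. Every cut has a side $S$ that is a single variable, or a union of complete subtrees of $F$ rooted at siblings or at roots of $F$. For a single variable the claim is clear. Otherwise $P_G(\boldsymbol x)$ is a function of $\boldsymbol x[T]$ times a function of $\boldsymbol x[S]$. Which function of $\boldsymbol x[S]$ occurs is determined by the value of the common parent, if there is one, and the node reached there.

(B) Attach each $X_i$ as a leaf to a clique containing it. Replace every clique by a binary tree of copies of itself, and prune the branches without a variable leaf. The two sides of each cut are independent given some clique $C$, so the rank is at most $|W[C]|$. □

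We pass from cuts to treewidth with the following result (Vatshelle 2012; see also Jeong, Sæther & Telle 2018).

**Theorem 2.5** Let $\mu\ge1$. Suppose that a graph on $\boldsymbol X$ has a branch tree in which no cut is crossed by more than $\mu$ pairwise disjoint edges of the graph. Then its treewidth $w$ satisfies $w+1\le3\mu$.

## 3 Networks of Bounded Precision

Only two consequences of bounded precision will be used.

**Definition 3.1** A network is *$\delta$-regular* if

- all entries are at least $\delta$, and
- for every edge $A\to Y$ there are two parent configurations of $Y$, differing only in $A$, under which the probabilities of some value of $Y$ differ by at least $\delta$.

A positive network of precision $q$ is $q^{-2}$-regular. In a $\delta$-regular network $\delta\le1/2$, and all ranges have size at most $1/\delta$. A parent has to matter in only one context, and a variable may have any number of children.

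**Theorem 3.2** Let $\mathcal B$ be a $\delta$-regular network with distribution $P$ and at most $d\ge1$ parents per variable. Let $Q$ be a distribution of tree rank $r$ whose total variation distance from $P$ is at most
$$\varepsilon:=\delta^{2d+2}/(24d).$$
Then the moral graph of $\mathcal B$ has treewidth at most $\delta^{-O(d^2)}\ln(4r)$.

The proof compares upper and lower bounds on the mutual information across a cut, which we measure with natural logarithms.

**Lemma 3.3** If the matrix of $Q$ at $(S,T)$ has rank $r$, then $I_Q(S;T)\le\ln r$.

**Proof:** The conditional distributions $Q(T\mid\sigma)$, for $\sigma\in W[S]$ of positive probability, span a space of dimension $r$. Choose $r$ of them that span a parallelepiped of maximal volume. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. If $R$ is the average of the chosen distributions, then $Q(T\mid\sigma)\le rR$ pointwise. Hence
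$$I_Q(S;T)\le E_\sigma\,\mathrm{KL}\big(Q(T\mid\sigma)\,\|\,R\big)\le\ln r.\qquad\square$$

Many edges may depend on the same context variables. The next lemma isolates a small set of such shared variables.

**Lemma 3.4** Let $D_1,\dots,D_m$ be sets of size at most $d$, let $A_j\in D_j$ be distinct elements, and let $\Lambda\ge2d(d+1)$. There are $J\subseteq\{1,\dots,m\}$ and $H\subseteq\bigcup_{j\in J}D_j$ such that the sets $D_j\setminus H$ $(j\in J)$ are pairwise disjoint, $A_j\notin H$ for $j\in J$, and
$$|J|\ge\frac{m}{2d(d+1)\Lambda^d},\qquad |H|\le\frac{2d^2(d+1)}{\Lambda}|J|.$$

**Proof:** The degree of an element is the number of indices $j$ for which it belongs to $D_j$. For each $j$ there is an $i\in\{0,\dots,d\}$ such that no element of $D_j$ has degree in $(\Lambda^i,\Lambda^{i+1}]$. Fix an $i$ that works for at least $m/(d+1)$ indices.

Let $H$ consist of the elements of degree greater than $\Lambda^{i+1}$. Then $|H|\le dm/\Lambda^{i+1}\le m/(2d+2)$. After discarding the indices with $A_j\in H$, at least $m/(2d+2)$ remain. For each of these, $D_j\setminus H$ meets at most $d\Lambda^i$ of the sets, including $D_j$. A greedy choice gives disjointness with $|J|\ge m/(2d(d+1)\Lambda^i)$, which implies both bounds. Finally, remove from $H$ the elements outside $\bigcup_{j\in J}D_j$. □

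**Lemma 3.5** Let $\mathcal B,P,Q$ be as in theorem 3.2, and let the matrix of $Q$ at $(S,T)$ have rank at most $r$. If $\mathcal B$ has $m$ pairwise disjoint edges $A_j\to Y_j$ with $A_j\in T$ and $Y_j\in S$, then $m\le K\ln(4r)$, where $K=\delta^{-O(d^2)}$.

**Proof:** Let $D_j$ be the set of parents of $Y_j$ in $T$. Apply lemma 3.4 with $\Lambda:=8d^2(d+1)\delta^{-2d}$, so that
$$|H|\le\delta^{2d}|J|/4.\tag{2}$$
Put $U:=\bigcup_{j\in J}D_j$ and $I:=I_P(S;U)$. For $j\in J$ choose parent configurations $\alpha_j,\alpha_j'$ and a value $h_j$ that witness definition 3.1 for the edge $A_j\to Y_j$.

We first show that if $I$ is small, then most $Y_j$ can be predicted well from $S$ alone. Let $S_j$ consist of the variables in $S$ that precede $Y_j$, and define
$$p_j:=P(Y_j=h_j\mid Pa(Y_j)),\qquad \pi_j:=P(Y_j=h_j\mid S_j).$$
These are functions on $W[S\cup U]$, and $\pi_j$ depends only on the values in $S$. The variables in $S_j\cup D_j$ precede $Y_j$ and include its parents, so $P(Y_j=h_j\mid S_j,D_j)=p_j$. The chain rule and Pinsker's inequality give
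$$I\ \ge\ \sum_{j\in J}I_P(Y_j;D_j\mid S_j)\ \ge\ 2\sum_{j\in J}E_P(p_j-\pi_j)^2.$$
Let $M$ be the number of $j\in J$ with $|p_j-\pi_j|\ge\delta/2$. Then
$$E_PM\le 2I/\delta^2.\tag{3}$$

Call $j\in J$ *enabled* if the parents of $Y_j$ in $S\cup H$ have the values given by $\alpha_j$. Since $A_j\notin S\cup H$, there are at most $d-1$ such parents, and $\alpha_j,\alpha_j'$ agree on them. Let $N$ be the number of enabled indices. Any instantiation of $l$ variables has probability at least $\delta^l$, so
$$E_PN\ge\delta^{d-1}|J|.\tag{4}$$

We next show that $M$ would be large if $S$ and $U$ were independent. Fix $\sigma\in W[S]$ and $\boldsymbol z\in W[H]$. They determine $N$, the enabled indices, and all $\pi_j$. For an enabled $j$, at least one of $\alpha_j,\alpha_j'$ gives $|p_j-\pi_j|\ge\delta/2$. Let $\beta_j$ be its restriction to $D_j\setminus H$.

Under $P$, the number of these $j$ with $\boldsymbol x[D_j\setminus H]=\beta_j$ stochastically dominates a binomial variable with parameters $N$ and $\delta^d$. To see this, sample the network in topological order. Give each variable in the disjoint sets $D_j\setminus H$ an independent coin of success probability $\delta$. On success, assign it the value prescribed by $\beta_j$; on failure, sample it from the remaining mass of its table row. This generates $P$, because all entries are at least $\delta$.

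Consequently, if $\sigma$ is held fixed and $\boldsymbol u$ is drawn from the marginal $P_U$, then
$$E\big[1_{\boldsymbol u[H]=\boldsymbol z}\,e^{-M(\sigma,\boldsymbol u)}\big]\le\big(1-(1-e^{-1})\delta^d\big)^{N}\le e^{-\delta^dN/2}.$$
Put $g:=\delta^dN/2-M$. Summing over $\boldsymbol z$ and averaging over $\sigma$ gives
$$E_{P_S\times P_U}\,e^g\le|W[H]|\le\delta^{-|H|}.$$
The variational inequality $E_Rg\le\mathrm{KL}(R\|R')+\ln E_{R'}e^g$ now yields $E_Pg\le I+|H|\ln(1/\delta)$. Using (2)–(4) and $\ln(1/\delta)\le1/\delta$, we obtain
$$\tfrac12\delta^{2d-1}|J|\le3\delta^{-2}I+\tfrac14\delta^{2d-1}|J|,$$
and therefore
$$I\ge\delta^{2d+1}|J|/12.\tag{5}$$

It remains to pass from $P$ to $Q$. If their distance is $\eta\le\varepsilon$, there are distributions $R,P',Q'$ with $P=(1-\eta)R+\eta P'$ and $Q=(1-\eta)R+\eta Q'$. Conditioning on the binary choice of a mixture component changes mutual information by at most $\ln2$. Thus
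$$I\le(1-\eta)I_R(S;U)+\eta\ln|W[U]|+\ln2,\qquad I_Q(S;U)\ge(1-\eta)I_R(S;U)-\ln2.$$
Since $|U|\le d|J|$, we have $\eta\ln|W[U]|\le\varepsilon d|J|/\delta=\delta^{2d+1}|J|/24$. With (5) and lemma 3.3,
$$\ln r\ge I_Q(S;U)\ge\delta^{2d+1}|J|/24-\ln4.$$
The lower bound on $|J|$ proves the lemma with $K:=48d(d+1)\Lambda^d\delta^{-2d-1}$. □

**Proof of theorem 3.2:** Consider a cut of a branch tree that witnesses tree rank $r$. By lemma 3.5, applied in both directions, a maximal set of disjoint crossing edges of $\mathcal B$ covers a set $C$ of at most $4K\ln(4r)$ variables. Every crossing edge of $\mathcal B$ meets $C$.

If two parents of $Y$ lie on different sides, then one of their edges to $Y$ crosses the cut. Hence every crossing edge of the moral graph meets $C\cup Pa(C)$. Theorem 2.5 gives $w+1\le12(d+1)K\ln(4r)$. □

**Corollary 3.6** Let $\mathcal B$ be a positive network of precision $q$ with at most $d$ parents per variable. Suppose that a PDG, or a junction tree with hidden variables, of size $s$ represents its distribution up to total variation distance $q^{-4d-4}/(24d)$. Then
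$$\mathrm{jt}(\mathcal B)\le s^{\,q^{O(d^2)}}.$$

**Proof:** Apply proposition 2.4 and theorem 3.2 with $\delta=q^{-2}$, and use $\mathrm{jt}(\mathcal B)\le nq^{w+1}$ and $n\le s$. □

Treewidth can be approximated within a constant factor in time $2^{O(w)}n^{O(1)}$ (Robertson & Seymour 1995). For fixed $d$ and $q$, therefore, the ordinary junction tree algorithm, including triangulation, runs on every positive network in time polynomial in the size of its smallest PDG.

## 4 Networks with Two Parents

When the precision grows, the graph of a network can badly overstate the complexity of its distribution.

**Example 4.1** Number the $N=L^2$ cells of an $L\times L$ grid row by row, in alternating directions. Let $A_1,\dots,A_N$ be a Markov chain of uniform signs with $E[A_iA_j]=i/j$ for $i<j$. The chain can be sampled in any order. The parents of $A_i$ are then its nearest previously sampled neighbours $A_l,A_m$ with $l<i<m$, and its table is
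$$P(a_i\mid a_l,a_m)=\frac{(i+l\,a_la_i)(m+i\,a_ia_m)}{2i\,(m+l\,a_la_m)},$$
with the corresponding simpler table if a neighbour is missing. Consecutive positions are always adjacent in the network.

Split the grid into the pairs of rows $(1,2),(3,4),\dots$, and sample each pair alternately from its two ends inwards. Vertical neighbours within a pair then become adjacent. Do the same for an independent copy $A_1',\dots,A_N'$ and the pairs $(2,3),(4,5),\dots$. Finally give $A_i,A_i'$ a common child that equals $A_iA_i'$ with probability $3/4$.

This positive network has precision $4N^2$ and at most two parents per variable. Its moral graph has the grid as a minor, so $\mathrm{jt}(\mathcal B)\ge2^L$. Yet its distribution has a chain-shaped junction tree of size $O(N)$.

The example is no success for PDGs, since the distribution does have a small junction tree. With two parents this is always so.

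**Theorem 4.2** Let $P$ be given by a positive network with arbitrary real entries, at most two parents per variable, and ranges of size at most $k$. Then
$$\mathrm{jt}(P)\le\mathrm{pdg}(P)^{\,1+150k\log_2k}.$$

**Proof:** Let $s:=\mathrm{pdg}(P)$ and $\Gamma:=\Gamma(P)$, and fix a cut $(S,T)$ from proposition 2.4 (A). Among the largest matchings of crossing edges of $\Gamma$, choose one that maximizes the sum of the topological indices of the matched variables. Let its edges be $\{A_i,B_i\}$ $(i=1,\dots,m)$, with $A_i\in S$ and $B_i\in T$. We show that $m\le50k\log_2s$. The theorem then follows from theorem 2.5 and $n\le s$. By symmetry, assume that $A_i$ precedes $B_i$ for at least $m/2$ indices, and call these indices *forward*.

Let $f_0$ be a crossing edge of $\Gamma$ that is not an edge of the network. Its ends have a common child $Z_1$. Let $f_1$ be the crossing pair formed by $Z_1$ and one end of $f_0$. If the ends of $f_1$ have a common child $Z_2$, form $f_2$ in the same way, and continue until a pair $f_l$ has no common child. Fix one such sequence $Z_1,\dots,Z_l$, the *descent* of $f_0$. It has two properties.

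- The pair $f_l$ is an edge of $\Gamma$. Only the table of $Z_l$ contains both its variables. If all mixed differences of the logarithm of that table in these two variables vanished, normalization would make the table independent of that parent.
- Different $f_0$ have disjoint descents. Indeed, $Z_i$ determines $f_{i-1}=Pa(Z_i)$. This pair is a network edge exactly when $i>1$, and then its later end is $Z_{i-1}$.

Call a pair of matched variables *exceptional* if it is a network edge, or if it has a descent that contains a matched variable. There are at most $4m+2m$ exceptional pairs. By Turán's theorem there is a set $J$ of at least $m/50$ forward indices such that no exceptional pair connects two of their matching edges.

We claim that for distinct $i,j\in J$,
$$\{A_i,B_j\}\in\Gamma\quad\Longrightarrow\quad B_j\text{ precedes }B_i.\tag{6}$$
The pair $f_0=\{A_i,B_j\}$ is not exceptional, so it has a descent that consists of unmatched variables. As the matching is largest, $f_l$ must contain $A_i$ or $B_j$. We can then exchange the matching edge at that variable for $f_l$. By the choice of the matching, the partner lost in this exchange comes after $Z_l$, and hence after $B_j$. It cannot be $A_j$, because $j$ is forward. So it is $B_i$, which proves (6).

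Let $U:=\{A_i,B_i\mid i\in J\}$. No table contains three variables of $U$, since this would give a network edge between two of the selected matching edges. For each $i\in J$ choose two values of $A_i$ and two of $B_i$ for which the mixed difference (1) is not identically zero. As a function of the other variables, this difference is a sum of terms that each depend on at most one variable, which lies outside $U$. Such a function is nonzero on at least a fraction $1/k$ of all instantiations. So we can fix the variables outside $U$ in such a way that the differences are nonzero for all $i$ in a set $J'\subseteq J$ with $|J'|\ge|J|/k$.

Fix the variables of the indices in $J\setminus J'$ arbitrarily, and code the chosen values of the remaining variables by $0$ and $1$. Then
$$\ln P=\phi(\boldsymbol a)+\psi(\boldsymbol b)+\boldsymbol a^{\top}\!M\boldsymbol b\qquad(\boldsymbol a,\boldsymbol b\in\{0,1\}^{J'})$$
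for some functions $\phi,\psi$ and a matrix $M$. By (6), $M$ is triangular when the indices are sorted by the order of the $B_i$. Its diagonal entries are nonzero, so it is invertible. The matrix of $P$ therefore has $2^{|J'|}$ pairwise nonproportional rows, and as many pairwise nonproportional columns. Proposition 2.4 gives $m/(50k)\le|J'|\le\log_2s$. □

## 5 Networks with Three Parents

A PDG can exploit an interaction of the form $\theta^{(a_1+\dots+a_t)(b_1+\dots+b_t)}$ by remembering a single sum. A junction tree sees a complete bipartite graph and has to keep $t$ variables. One can create such an interaction by giving every pair $A_i,B_j$ a common child, but the edges to these children then cross the cut as well. A third parent makes it possible to cancel all of these extra crossing edges except one.

**Lemma 5.1** Let $t\ge2$ and $M:=t^2+t+1$. There is a positive network of precision $8M^4$, with at most three parents per variable, on sign variables $A_1,\dots,A_t$, $B_0,\dots,B_t$ and $C_0,\dots,C_{t^2}$, whose distribution is proportional to
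$$\theta^{(a_1+\dots+a_t)(b_1+\dots+b_t)}\;\Big(1+\tfrac{M-1}{M}\,c_{t^2}b_t\Big)\prod_{j=1}^{t}\psi_j(b_{j-1},b_j)\prod_{l=1}^{t^2}\phi_l(c_{l-1},a_{i(l)},c_l).\tag{7}$$
Here $0<\theta<1$, the functions $\psi_j,\phi_l$ are positive, and $i(l)\equiv l \pmod t$.

**Proof:** Let $\eta:=1/M$. The variables $A_1,\dots,A_t,B_0,C_0$ are independent and uniform. We add the others one at a time, and maintain a number $\lambda$ that is initially $0$. In each step, $b$ and $c$ denote the values of the most recent $B$- and $C$-variable, and $\lambda':=\lambda+\eta$ is the value of $\lambda$ after the step.

There are $t$ rounds. Round $j$ first adds $B_j$, with table
$$P(b'\mid b,c)=\frac{1+(\lambda/\lambda')\,bb'}{2}\cdot\frac{1+\lambda'cb'}{1+\lambda cb}.\tag{8}$$
Then, for $i=1,\dots,t$, it adds the next $C$-variable, with table
$$P(c'\mid c,a_i,b)=\frac{1+\lambda\eta\,ca_i+(\lambda c+\eta a_i)c'/\lambda'}{2}\cdot\frac{1+\lambda'c'b}{1+\lambda cb}\cdot\frac1{1+\eta a_ib}.\tag{9}$$
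There are $M-1$ steps, so $\lambda'<1$ throughout.

Both tables are normalized, by the identities
$$\tfrac12\sum_{z=\pm1}(\alpha+\beta z/\lambda')(1+\lambda'zy)=\alpha+\beta y,$$
$$(1+\lambda cb)(1+\eta a_ib)=1+\lambda\eta\,ca_i+(\lambda c+\eta a_i)b.$$
Table (8) is clearly positive. In (9) we have $\lambda\ge\eta$, and positivity means $|\lambda c+\eta a_i|<\lambda'(1+\lambda\eta\,ca_i)$. For $ca_i=1$ this reads $\lambda'<\lambda'(1+\lambda\eta)$. For $ca_i=-1$ it follows from $\lambda-\eta\le\lambda(1-\lambda\eta)$.

If $\lambda=h/M$, the entries of (8) can be written with denominator $2(h+1)(M+hcb)$, and those of (9) with denominator $2M(h+1)(M+hcb)(M+a_ib)$. Both are at most $8M^4$.

Now multiply all tables. The first factors in (8) and (9) are the $\psi_j$ and $\phi_l$. The second factors telescope to $1+\frac{M-1}{M}c_{t^2}b_t$. The third factor in (9) occurs once for each pair $(A_i,B_j)$ with $j\ge1$. It is a constant times $\theta^{a_ib_j}$, where $\theta:=\sqrt{(1-\eta)/(1+\eta)}$. This gives (7). □

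**Theorem 5.2** For all $t,L\ge2$ there is a positive network on $O(L^2t^2)$ binary variables, with at most three parents per variable and precision $8(t^2+t+1)^4$, whose distribution satisfies
$$\mathrm{jt}(P)\ge2^{tL},\qquad\mathrm{pdg}(P)\le2^{O(t+L\log t)}.$$

**Proof:** Call the vertices of the $L\times L$ grid *sites*. For each grid edge take a separate copy of the network of lemma 5.1. Assign its $A$- and $C$-variables to one end of the edge, and its $B$-variables to the other. For $1\le j\le t$, the variables $A_j$ and $B_j$ are the *terminals* of index $j$. For every two terminals $Y,Y'$ at the same site, add a child at that site which equals $YY'$ with probability $3/4$.

In $\Gamma(P)$ any two terminals at the same site are adjacent, because their mixed difference varies with the value of this child. Within a copy, $A_j$ and $B_j$ are adjacent, because only the first factor of (7) contains both.

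For an index $j$, a row and a column of the grid, consider the set of terminals of index $j$ that lie in this row or column. Each such set is connected in $\Gamma(P)$. Any two of them have terminals at a common site, and so they intersect or are adjacent. In a junction tree, the cliques meeting one of the sets therefore form a subtree, and any two of these subtrees intersect. By the Helly property of subtrees, one clique meets all the sets. For every $j$ this clique contains at least $L$ terminals of index $j$, since otherwise these terminals would miss some row and some column. Hence $\mathrm{jt}(P)\ge2^{tL}$.

For the PDG, use a linear order that runs through the sites row by row. Within a site, list first the $A$- and $B$-variables, then the $C$-variables, and then the added children. Variables of the same kind in one copy appear in the order of their indices. Summarize an initial segment of an instantiation by

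- the values of the $A$- and $B$-variables read so far at the current site, and
- for every copy of (7) that has been begun but not finished, the sum of its $A$-terminals read so far, the sum of its $B$-terminals read so far, and the values of its most recently read $B$- and $C$-variable.

At most $L+3$ copies are unfinished at any time. So there are at most $2^{4t+4}(2t+2)^{2L+6}$ summaries at each position.

Every factor in (7), or table of an added child, that contains an unread variable depends on the initial segment only through its summary. The summary therefore determines the conditional distribution of the unread variables. Taking the distinct conditional distributions at each position as nodes gives a PDG for $P$, as in (Jaeger 2004, Theorem 3.8). Its size is $2^{O(t+L\log t)}$. □

Let $\gamma_d(q)$ be the least exponent such that $\mathrm{jt}(P)\le\mathrm{pdg}(P)^{\gamma_d(q)}$ for all positive binary networks of precision $q$ with at most $d$ parents per variable.

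**Corollary 5.3** *(A)* For each fixed $d\ge3$, we have $\gamma_d(q)=q^{\Theta(1)}$ as $q\to\infty$.

*(B)* For infinitely many $n$ there is a positive network on $n$ binary variables, with at most three parents per variable and entries of $O(\log\log n)$ bits, such that
$$\mathrm{pdg}(P)=O(n),\qquad\mathrm{jt}(P)=n^{\Omega(\log n/\log\log n)}.$$

**Proof:** (A) The upper bound is corollary 3.6. For the lower bound, apply theorem 5.2 with $t=\Theta(q^{1/8})$ and any $L\ge t$. This gives $\gamma_d(q)=\Omega(t/\log t)$.

(B) Take $L=\lceil t/\log_2t\rceil$. The PDG then has size at most $2^{ct}$ for an integer constant $c$. Add independent fair bits until there are $n=2^{ct}$ variables. The PDG now has size at most $3n$, while every junction tree still has size at least $2^{t^2/\log_2t}$. □

For entries of $O(\log\log n)$ bits and fixed $d$, corollary 3.6 shows that a polynomial-size PDG implies a quasi-polynomial junction tree. At this precision, then, a quasi-polynomial gap occurs and no larger kind of gap does.

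## 6 Related Work

Chandrasekaran, Srebro and Harsha (2008) and Kwisthout, Bodlaender and van der Gaag (2010) show, under complexity assumptions, that small treewidth is necessary for efficient inference. They choose the tables adversarially. Their results thus leave room for networks whose particular tables make them easy, and such networks are the target of compilation with local structure (Chavira & Darwiche 2005) and of the semantic treewidth of Mateescu, Dechter and Marinescu (2008). Theorem 3.2 is unconditional and applies to every regular choice of tables, but it bounds the size of representations, not the running time of arbitrary algorithms.

The closest earlier result we know is that of Amarilli, Capelli, Monet and Senellart (2020). They show that structured decomposable circuits for any monotone CNF of bounded arity and bounded degree are exponential in its treewidth. The plan of deriving a treewidth bound from bounds at the cuts of a tree is common to their work and ours. Theorem 3.2 needs neither monotonicity nor a degree bound, and it covers approximate representations.

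Several tools are borrowed. The basis in lemma 3.3 is a barycentric spanner (Awerbuch & Kleinberg 2004). Lemma 3.4 is a relaxed sunflower argument, similar to the daisy lemma of Gur and Lachish (2021). The mixture argument at the end of lemma 3.5 is a standard way to prove continuity of entropies. Example 4.1 adapts Lévy's construction of Brownian motion. In theorem 5.2 the lower bound is a bramble argument (Seymour & Thomas 1993), and summarizing symmetric variables by a count is familiar from lifted inference (Milch et al. 2008).

Jaeger, Nielsen and Silander (2006) found that PDGs and Bayesian networks learned from real data have similar computational efficiency. Our bounds are consistent with this finding, although their constants are far too large to explain it.

## 7 Conclusion

For positive networks with small tables, a superpolynomial advantage of PDGs over junction trees exists. It requires at least three parents and unbounded precision. With entries from a fixed finite set, context-specific independence and hidden variables together give at most a polynomial saving.

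This limit comes from using one forest for all contexts. Consider a grid of variables, and one extra bit that decides whether the rows or the columns form independent Markov chains. The distribution is a mixture of two linear-size PDGs over different forests. For fixed positive, nonuniform symmetric transition tables, theorem 3.2 shows that every single PDG for it is exponential in the side length of the grid.

We have not determined the largest gap between $\mathrm{jt}(P)$ and $\mathrm{pdg}(P)$ for three or more parents when the precision is unrestricted. Corollary 5.3 gives a quasi-polynomial lower bound, and whether an exponential gap can occur remains open.
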